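\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf Exact minimal penalty and inconsistency of the BIC\\ for ARMA-GARCH model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We study order selection for ARMA-GARCH processes by penalized Gaussian quasi likelihood, when the maximum is taken over all causal and invertible ARMA filters. Overfitted models are then not identifiable, and their roots may approach the unit circle. We find the exact almost sure growth of their quasi likelihood. It follows that the minimal penalty per parameter is $(\Lambda/2)\log n$, where $\Lambda$ is the maximum over frequencies of an explicit sandwich ratio. As soon as there is an ARCH effect, $\Lambda$ is unbounded over the laws of the noise. Hence the BIC can overfit with probability one for all large $n$, and no fixed multiple of its penalty repairs it. For ARCH(1) errors with symmetric noise, this failure becomes possible exactly when the fourth moment boundary is crossed. A BIC corrected by the residual kurtosis is shown to be strongly consistent.

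\section{Introduction}

Let $(\xi_t)_{t\in\Z}$ be iid with mean zero and variance one, and let $B$ be the backshift operator. To a vector of orders $m=(p,q,p',q')$ we attach the polynomials
\[
a(z)=1-\sum_{i=1}^p a_iz^i,\quad b(z)=1+\sum_{i=1}^q b_iz^i,\quad \alpha(z)=\sum_{i=1}^{p'}\alpha_iz^i,\quad \beta(z)=1-\sum_{i=1}^{q'}\beta_iz^i .
\]

\noindent\textbf{Class} ARMA-GARCH$(m)$: the processes $X$ such that, for some $\theta=(a,b,\alpha_0,\alpha,\beta)$ and all $t\in\Z$,
\begin{equation}\label{model}
a(B)X_t=b(B)\eps_t,\qquad \eps_t=\sigma_t\xi_t,\qquad \beta(B)\sigma_t^2=\alpha_0+\alpha(B)\eps_t^2 .
\end{equation}
We observe $X_1,\dots,X_n$ from such a process. Its orders $m^*$, its parameter $\theta^*$ and the law of $\xi_0$ are unknown. The usual estimator of $m^*$ minimizes minus twice the maximal Gaussian quasi log-likelihood, plus a penalty $\kappa_n$ for each parameter. The BIC takes $\kappa_n=\log n$, and the Hannan--Quinn criterion takes a multiple of $\log\log n$. We ask how large $\kappa_n$ has to be.

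\medskip

ARMA-GARCH collections are the guiding example of the theory of model selection for affine causal processes. In that theory, Bardet {\it et al.} \cite{BKK20} obtained weak consistency. Kengne \cite{K21} obtained strong consistency when $\kappa_n/\log\log n\to\infty$ and $\kappa_n=o(n)$, hence for the BIC, and asked below which penalty it is lost. Diop and Kengne \cite{DK} added covariates. Kengne \cite{K22} showed that small multiples of $\log\log n$ fail when the two information matrices are proportional.

These results assume that the overfitted models are identifiable, and that their memory decays uniformly over the parameter set. Neither holds for the full class (\ref{model}). A common factor can be inserted in $a$ and $b$ (see Remark 1 of \cite{BKK21}), and its roots can be as close to the unit circle as one likes.

Loss of identifiability alone is not known to change the picture. Hannan \cite{H80} (see also \cite{HD}) proved strong consistency for ARMA models with $\log\log n$ penalties, when the moving average roots are kept at a fixed distance from the circle. For other results with nuisance parameters in a compact set, see Dacunha-Castelle and Gassiat \cite{DG}, Gassiat and van Handel \cite{GH} and Mendes \cite{Me}. But the true distance to the circle is unknown, and the usual definition of the estimator imposes none. Hannan \cite{H82} found that, without such a margin, the likelihood ratio of ARMA(1,1) against white noise diverges; see also Veres \cite{V}. To our knowledge, it has not been decided whether the BIC is consistent in the full ARMA-GARCH class.

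\medskip

We show that in general it is not, and we determine the minimal penalty.
\begin{itemize}
\item[(i)] Each superfluous common factor of degree two raises the maximal quasi log-likelihood by $(\Lambda+o(1))\log n$ almost surely, with an explicit $\Lambda$. Strong consistency holds above $\kappa_n=(\Lambda/2)\log n$. Below this level the selected model is almost surely wrong for all large $n$. The process needs only a finite variance when the GARCH orders are not overfitted, and a moment of order greater than four otherwise.
\item[(ii)] For every finite variance GARCH specification with positive coefficients and every $c$, there is a noise, Student or bounded, for which $\kappa_n=c\log n$ is inconsistent.
\item[(iii)] The penalty $\kappa_n=\frac14(1+\widehat\mu_4)\log n$, where $\widehat\mu_4$ is the residual kurtosis, is strongly consistent under the conditions in (i). For Gaussian noise it is equivalent to the BIC penalty.
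\end{itemize}

Section 2 gives the assumptions and the criterion. Section 3 states the results and Section 4 discusses their scope. All proofs are in Section 5.

\section{Assumptions and the selection criterion}

\subsection{Assumptions on the ARMA-GARCH class}

Fix $0<\underline\alpha<\overline\alpha$ and $0<\overline\beta<1$. The parameter space $\Theta(m)$ is the compact set of $\theta$ such that
\[
a(z)b(z)\neq0\ \text{ for }|z|<1,\qquad \underline\alpha\le\alpha_0\le\overline\alpha,\qquad 0\le\alpha_i\le\overline\alpha,\qquad \beta_i\ge0,\qquad \sum_i\beta_i\le\overline\beta .
\]
Roots on the circle are admitted only so that maxima are attained. By continuity, excluding them does not change any supremum below. We put
\[
\psi_0=\alpha_0/\beta(1),\qquad \sum_{j\ge1}\psi_jz^j=\alpha(z)/\beta(z).
\]
A star marks true values. From now on $\eps_t$ and $\sigma_t$ are those of the true process, so that $\sigma_t^2=\psi_0^*+\sum_{j\geq1}\psi_j^*\eps_{t-j}^2$. We write $\Psi=\sum_{j\ge1}\psi_j^*$ and $\mu_i=\E\xi_0^i$, and $\|\cdot\|_r$ is the $L^r$ norm. Orders are compared componentwise. When $m\ge m^*$, we regard $\theta^*$ as a point of $\Theta(m)$.

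\medskip
\noindent\textbf{Assumption N}: $\xi_0$ has a finite moment of some order greater than $4$, and $\xi_0^2$ is not constant.

\medskip
\noindent\textbf{Assumption S}: $\theta^*\in\Theta(m^*)$, $\Psi<1$, and $X$ is the stationary causal solution of (\ref{model}). The polynomials $a^*,b^*$ are coprime and have no zero in $|z|\le1$. The polynomials $\alpha^*,\beta^*$ are coprime. The four degrees are exactly the entries of $m^*$. The homoskedastic case $\alpha^*=0$, $\beta^*=1$, with GARCH orders $(0,0)$, is allowed.

\medskip
\noindent These two assumptions are in force throughout. The condition $\Psi<1$ means that $\E\eps_0^2<\infty$. For a model $m\geq m^*$ we also use the following.

\medskip
\noindent\textbf{Assumption M}$(m)$: at least one of these conditions holds.
\begin{itemize}
\item[(a)] The GARCH orders of $m$ are those of $m^*$, and all the coefficients $\alpha_i^*,\beta_i^*$ up to these orders are positive.
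\item[(b)] $\eps_0$ has a finite moment of some order greater than $4$.
\end{itemize}
Case (a) covers the common practice of selecting the ARMA orders with GARCH(1,1) errors.

\subsection{The selection criterion}

As in \cite{BW,K21}, the unobserved past is set to zero. The residuals $e_t(\theta)$ solve $b(B)e_t=a(B)(X_t\one_{t\ge1})$, with $e_t=0$ for $t\le0$. Define
\[
h_t(\theta)=\psi_0+\sum_{j\ge1}\psi_je_{t-j}^2(\theta),\qquad
\widehat q_t(\theta)=\frac{e_t^2(\theta)}{h_t(\theta)}+\log h_t(\theta),\qquad
\widehat L_n(\theta)=-\frac12\sum_{t=1}^n\widehat q_t(\theta).
\]
Let $\widehat\theta(m)$ maximize $\widehat L_n$ over $\Theta(m)$, and let $|m|=p+q+p'+q'+1$. Given a fixed bound $\overline m\ge m^*$, the selected model $\widehat m$ minimizes
\[
\widehat C(m)=-2\widehat L_n\big(\widehat\theta(m)\big)+|m|\,\kappa_n\qquad\text{over } m\le\overline m .
\]
The penalty $\kappa_n\geq 0$ may depend on the data. We always assume that $\kappa_n=O(n^{1-\eta})$ a.s. for some $\eta>0$. We say that the criterion \emph{overfits almost surely} if, with probability one, $\widehat m\ge m^*$ and $\widehat m\ne m^*$ for all large $n$. This rules out weak consistency as well.

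\section{Asymptotic results}

For a frequency $\omega$, let $D(\omega)=\sum_{j\ge1}\psi_j^*\eps_{-j}e^{\ii j\omega}$ and
\[
A_0=\E\frac1{\sigma_0^2},\qquad A_1(\omega)=\E\frac{\operatorname{Re}D(\omega)}{\sigma_0^3},\qquad A_2(\omega)=\E\frac{|D(\omega)|^2}{\sigma_0^4}.
\]
Define
\begin{equation}\label{Lambda}
I=A_0-2\mu_3A_1+(\mu_4-1)A_2,\qquad J=A_0+2A_2,\qquad \Lambda=\max_{0\le\omega\le\pi}\frac{I(\omega)}{J(\omega)} .
\end{equation}
The functions $I$ and $J$ are even and continuous. Up to normalization, they are the variance of the score and the curvature of the contrast when a small sinusoid of frequency $\omega$ is added to the residuals. For $m\ge m^*$, the number of common factors of degree two that $m$ can hold is
\[
k(m)=\big\lfloor \tfrac12\min(p-p^*,\,q-q^*)\big\rfloor .
\]
The first theorem gives the growth of the maximal quasi likelihood.

\begin{Theo}\label{T1}
\begin{enumerate}
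\item If $m\ge m^*$ and M$(m)$ holds, then
\[
\frac{\widehat L_n(\widehat\theta(m))-\widehat L_n(\theta^*)}{\log n}\ \xrightarrow[n\to\infty]{a.s.}\ \Lambda\,k(m).
\]
\item If $m\not\ge m^*$, then for every $\eta>0$, a.s. $\widehat L_n(\theta^*)-\widehat L_n(\widehat\theta(m))\ge n^{1-\eta}$ for large $n$.
\end{enumerate}
\end{Theo}

\noindent The second theorem identifies the minimal penalty.

\begin{Theo}\label{T2}
\begin{enumerate}
\item If M$(\overline m)$ holds and $\liminf\kappa_n/\log n>\Lambda/2$ a.s., then $\widehat m\to m^*$ a.s.
\item If M$(m^*)$ holds, $k(\overline m)\ge1$ and $\limsup\kappa_n/\log n<\Lambda/2$ a.s., then the criterion overfits almost surely.
\item If M$(\overline m)$ holds and $\kappa_n/\log n\to c\in(0,\Lambda/2)$ a.s., then $\widehat m\to m^*+2k(\overline m)\,(1,1,0,0)$ a.s.
\end{enumerate}
\end{Theo}

\noindent So the behavior of the BIC depends on whether $\Lambda<2$ or $\Lambda>2$. Both cases occur.

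\begin{Prop}\label{P1}
\begin{enumerate}
\item One always has $0<\Lambda<(1+\mu_4)/2$.
\item If $\mu_3=0$, then $\Lambda\le1+(\mu_4-3)_+\Psi^2$.
\item Fix $\theta^*$ with $\Psi>0$, and fix $c_0>0$. There is $c>0$ such that $\Lambda\ge1+c(\mu_4-3)$ for every noise with $\mu_3=0$, $\mu_4\ge3$ and $\PP(|\xi_0|\ge c_0)\ge c_0$.
\item Fix $T>0$. Take ARCH(1) errors, with the standardized Student noise for which $\mu_4\Psi^2=T$. Then $\Lambda\to1+T$ as $\Psi=\alpha_1^*\to0$.
\end{enumerate}
\end{Prop}

\begin{cor}\label{C1}
Assume that $k(\overline m)\ge1$.
\begin{enumerate}
\item Fix any $\theta^*$ with $\Psi>0$ and positive GARCH coefficients, and any $c>0$. If the noise is standardized Student, with a number of degrees of freedom greater than $4$ and close enough to $4$, then every criterion with $\kappa_n\le c\log n$ overfits almost surely. The same happens for some bounded symmetric noise.
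\item If $\mu_3=0$ and $\mu_4\Psi^2<1$, the BIC is strongly consistent.
\item For every $T>1$, there are ARCH(1) errors with symmetric noise and $\mu_4\Psi^2=T$ for which the BIC overfits almost surely.
\end{enumerate}
\end{cor}

\begin{rem}\rm
\begin{enumerate}
\item The inequality $\mu_4\Psi^2<1$ is the fourth order contraction condition used for ARCH-type processes in \cite{BW,K21}. For ARCH(1) it is equivalent to $\E\eps_0^4<\infty$. The noise in Corollary \ref{C1} always has more than four moments, and the observations always have a finite variance.
\item A nearly cancelling pair of complex roots close to the circle fits one peak in the periodogram of the score. There are about $n$ frequencies to choose from, which produces the factor $\log n$. This is the mechanism behind the maximum of the periodogram \cite{ACH} and the penalties used in sinusoidal regression \cite{Q}. Here the fitted oscillation also enters the fitted volatility, and this brings in $\mu_3$ and $\mu_4$.
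\item If the noise is Gaussian, or if $\Psi=0$, then $\Lambda=1$. Since $\Lambda$ is always positive, every penalty $o(\log n)$ fails in the setting of Theorem \ref{T2}.2. This does not contradict \cite{H80} or \cite{K21}, whose parameter sets exclude these roots.
\end{enumerate}
\end{rem}

\noindent Although no fixed multiple of $\log n$ works for all noises, a simple data-driven multiple does.

\begin{cor}\label{C2}
Let $\widehat\mu_4=n^{-1}\sum_{t=1}^ne_t^4/h_t^2$, evaluated at $\widehat\theta(\overline m)$. Under M$(\overline m)$, the criterion with
\[
\kappa_n=\frac{1+\widehat\mu_4}{4}\,\log n
\]
satisfies $\widehat m\to m^*$ a.s. So does every criterion with $\kappa_n/\log n\to\infty$.
\end{cor}

\section{Concluding remarks}

For identifiable causal models, the condition $\kappa_n/\log\log n\to\infty$ gives consistency whatever the noise. For the full ARMA-GARCH class, Theorem \ref{T1} and Proposition \ref{P1} show that it must be replaced by $\kappa_n/\log n\to\infty$, unless the penalty is calibrated on the data.

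The results are asymptotic and concern the global maximum of the quasi likelihood, which a local optimizer may miss. Three cases are not settled here: the critical penalty $\kappa_n\sim(\Lambda/2)\log n$, errors with infinite variance, and sufficient penalties when the GARCH orders are overfitted and condition (b) fails. The inconsistency statements do cover collections of this last kind, since they only require M$(m^*)$.

\section{Proofs of the main results}

We first show that only parameters close to the true model matter (Lemma \ref{Lloc}), and that the contrast is quadratic there (Lemma \ref{Lquad}). We then bound the quadratic form from both sides.

\subsection{Conventions and tools}

Up to the end of the proof of Theorem \ref{T1}, $n$ runs through the powers of two and the sample size is $\nu\in(n/2,n]$. All estimates are uniform in $\nu$. Let $\F_t=\sigma(\xi_i,\,i\le t)$ and $\ell=\lceil\log^2n\rceil$. The constants $C,c>0$ and $\rho\in(0,1)$ may change at each occurrence. In exponents such as $n^{C\eta}$ or $n^{C\gamma}$, $C$ does not depend on the small numbers $\eta,\gamma$. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-A})$ for every $A$, such as $\rho^\ell$.

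A \emph{family} is a non-random set with at most $n^C$ elements. We write $Z_n\lesssim x_n$ if, for every $\gamma>0$, a.s. $|Z_n|\le n^\gamma x_n$ for large $n$. Since $n$ is dyadic, this follows from $\E|Z_n|\le x_n\log^Cn$, by Markov's inequality and the Borel--Cantelli lemma.

Fix $s\in(2,3]$ so close to $2$ that $\E|\xi_0|^{2s}<\infty$ and $\|\xi_0\|_s^2\Psi<1$, and also $\E|\eps_0|^{2s}<\infty$ in case (b). Iterating the equation for $\sigma_0^2$ and using Minkowski's inequality gives $\E|\eps_0|^s<\infty$.

\begin{lem}\label{Lmax}
Let $Z_t(v)$, $1\le t\le n$, be $\F_t$-measurable, with $v$ in a family, and let $Z_t^*=\max_v|Z_t(v)|$. The maxima of sums below are over $v$ and $T\le n$.
\begin{enumerate}
\item For martingale differences and $r\ge2$, $\ \big\|\max|\sum_{t\le T}Z_t(v)|\big\|_r\le C\sqrt{\log n}\,(\sum_t\|Z_t^*\|_r^2)^{1/2}$.
\item For martingale differences and $1<r\le2$, $\ \E\max|\sum_{t\le T}Z_t(v)|\le C\sqrt{\log n}\,(\sum_t\|Z_t^*\|_r^r)^{1/r}$.
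\item For $1<r\le2$ and $1\le M\le n$,
\[
\E\max\Big|\sum_{t\le T}\big(Z_t(v)-\E[Z_t(v)|\F_{t-M}]\big)\Big|\le C\sqrt{\log n}\;n\,(M/n)^{1-1/r}\max_t\|Z_t^*\|_r .
\]
\end{enumerate}
\end{lem}

\pf By Pinelis \cite[Theorem 4.1]{P}, a martingale with increments $d_t$ in a $(2,D)$-smooth Banach space satisfies, for $r\geq 2$,
\[
\Big\|\max_T\Big|\sum_{t\le T}d_t\Big|\Big\|_r\le C_r\big\|\max_t|d_t|\big\|_r+C_rD\Big\|\Big(\sum_t\E[|d_t|^2|\F_{t-1}]\Big)^{1/2}\Big\|_r .
\]
On vectors indexed by the family, the Lebesgue norm of exponent $\log n$ is $(2,\sqrt{\log n})$-smooth and within a constant factor of the maximum norm. This gives 1.

For 2, let $x=(\sum_t\|Z_t^*\|_r^r)^{1/r}$. Split $Z_t$ according to whether $Z_t^*\le x$, and center both parts conditionally. The squared $L^2$ norms of the maxima of the first parts sum to at most $4x^2$, so 1 applies. The $L^1$ norms of the maxima of the second parts sum to at most $2x$. For 3, apply 2 in each residue class modulo $M$. \fin

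The next lemma uses the coupling of Wu \cite{W}.

\begin{lem}\label{Lforget}
Let $\ell\le M\le n$. For $v$ in a family, let $Z(v)$ be a polynomial of bounded degree in $1/\sigma_t,\eps_{t-1},\dots,\eps_{t-M+\ell}$, with coefficients bounded by $n^C$, or a fixed Lipschitz function of such a polynomial. If $\|\max_v|Z(v)|\|_r\le n^C$ and $1\le r'<r$, then
\[
\big\|\max_v\big|\E[Z(v)|\F_{t-M}]-\E Z(v)\big|\big\|_{r'}=O(n^{-\infty}).
\]
\end{lem}

\pf Put $t_0=t-M$. Replace $(\xi_i)_{i\le t_0}$ by an independent copy and mark the new variables with $\dagger$. The numbers $d_i=\E|\eps_i^2-\eps_i^{\dagger2}|$ are bounded by $2\E\eps_0^2$. For $i>t_0$ they satisfy
\[
d_i=\E|\sigma_i^2-\sigma_i^{\dagger2}|\le\sum_{j\ge1}\psi_j^*d_{i-j}.
\]
Choose $\rho$ with $\sum_{j\geq1}\psi_j^*\rho^{-j}\le1$. By induction $d_i\le C\rho^{i-t_0}$. Hence $\E(\eps_i-\eps_i^\dagger)^2=\E(\sigma_i-\sigma_i^\dagger)^2\le C\rho^\ell$ for $i\ge t_0+\ell$.

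By H\"older's inequality, $\E\max_v|Z-Z^\dagger|^c=O(n^{-\infty})$ for a small $c>0$. Interpolation with $L^r$ gives the same bound in $L^{r'}$. Finally, $Z^\dagger$ has the law of $Z$ and is independent of $\F_{t_0}$. \fin

Let $\mathcal R_K$ be the set of power series $g=\sum_{j\ge1}g_jz^j=P/R$, where $P,R$ are real polynomials of degree at most $K$, $P(0)=0$ and $R=\prod_{i=1}^K(1-\lambda_iz)$ with $|\lambda_i|\le1$. Differences of elements of $\mathcal R_K$ lie in $\mathcal R_{2K}$. For any sequence $g$, put
\[
|g|_d=\Big(\sum_{j\le d}g_j^2\Big)^{1/2},\qquad |g|_*=\max_{j\le n}\sqrt j\,|g_j| .
\]
For $g\in\mathcal R_K$ and $d\geq1$, let $R_d=\prod_i(1-\lambda_i^dz^d)=\sum_{l=0}^Kc_lz^{ld}$. The $c_l$ are real, $c_0=1$ and $\sum_l|c_l|\le2^K$. Since $R$ divides $R_d$,
\begin{equation}\label{Rd}
R_d\,g\ \text{ is a polynomial of degree at most $Kd$, which agrees with $g$ up to the power }z^d .
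\end{equation}
The first part of the next lemma is an elementary inequality of Tur\'an type.

\begin{lem}\label{Lrat}
\begin{enumerate}
\item For $g\in\mathcal R_K$, one has $jg_j^2\le C|g|_j^2$ for all $j$, and $|g|_n\le C(n/d)^C|g|_d$ for $2K\le d\le n$. In particular $c|g|_*\le|g|_n\le C\sqrt{\log n}\,|g|_*$.
\item Fix $\rho_0<1$. Consider the $g\in\mathcal R_K$ with $|g|_d\le1$ for which at most $k$ of the $\lambda_i$ lie in $\{|\lambda|>\rho_0,\ \operatorname{Im}\lambda>0\}$. For $d\ge2$ and $0<x<1$, this set is covered by $Cx^{-C}d^k\log^Cd$ balls of radius $x$ for $|\cdot|_d$.
\end{enumerate}
\end{lem}

\pf 1. Let $j>2K$. By (\ref{Rd}), $g_j^2\le4^K\sum_{l=1}^Kg_{j-ld}^2$ for each $1\le d<j/K$. Summing over $d$ gives $jg_j^2\le C|g|_{j-1}^2$. Thus $|g|_j^2\le(1+C/j)|g|_{j-1}^2$, and the claims follow.

2. Move each $\lambda_i$ to a point $\lambda_i'$ of a fixed grid in the closed unit disc, with $|\lambda_i-\lambda_i'|\le x\max(1-|\lambda_i'|,1/d)$. Keep real points real and conjugate pairs conjugate. Counting in dyadic annuli, $Cx^{-2}d$ grid points suffice for the disc, $Cx^{-1}\log d$ for $[-1,1]$, and $Cx^{-2}$ for $|\lambda|\le\rho_0$. So at most $Cx^{-C}d^k\log^Cd$ denominators $R'$ arise.

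Each move multiplies $g$ by $1+(\lambda_i'-\lambda_i)z/(1-\lambda_i'z)$. The absolute values of the coefficients of $z,\dots,z^d$ in this factor sum to at most $x$. By Young's inequality, $|P/R-P/R'|_d\le(1+x)^K-1$. For fixed $R'$, the series $P/R'$ form a space of dimension $K$, whose ball of radius $2^K$ is covered by $(C/x)^K$ balls of radius $x$. Rescaling $x$ ends the proof. \fin

\subsection{Localization}

Fix a model $m$, and assume M$(m)$ if $m\ge m^*$. Put
\[
Q_\nu(\theta)=\sum_{t=1}^\nu\big(\widehat q_t(\theta)-\xi_t^2-\log\sigma_t^2\big),\qquad\text{so that}\quad 2\widehat L_\nu(\theta)-2\widehat L_\nu(\theta^*)=Q_\nu(\theta^*)-Q_\nu(\theta).
\]
The first $n$ coefficients of $1/b$ are bounded by $n^C$, we have $h_t\ge\underline\alpha$, and a.s. $\max_{t\le n}|X_t|\le n$ for large $n$. So $e_t$, $h_t$ and $Q_\nu$ are $n^C$-Lipschitz on $\Theta(m)$. We fix a family $\Theta_n\subset\Theta(m)$ so dense that moving to the nearest point of $\Theta_n$ changes $Q_\nu$ and $e_t/\sqrt{h_t}$ by $o(1)$, uniformly. It is then enough to work on $\Theta_n$. We are free to add any other family of parameters to $\Theta_n$.

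We describe the departure of $\theta$ from the truth by
\[
g=\frac{ab^*}{ba^*}-1\in\mathcal R_K,\qquad \chi_j=\psi_j-\psi_j^*\quad(j\ge0),
\]
where $K$ depends only on $m$ and $m^*$. We have $\sum_{j\ge1}\chi_jz^j=P_\theta/(\beta\beta^*)$, with $P_\theta=\alpha\beta^*-\alpha^*\beta$. Let $|P_\theta|$ be the sum of the absolute values of the coefficients of $P_\theta$, and put
\[
\Delta=|\chi_0|+|P_\theta|,\qquad \delta=\min(1,\,|g|_*+\Delta).
\]
The polynomials $\beta$ are bounded away from zero on a disc of radius greater than one. Hence $\psi_j\le C\rho^j$ and $|\chi_j|\le C\Delta\rho^j$.

The function $\max_{j\le K}|g_j|+\Delta$ is continuous on $\Theta(m)$. It vanishes only if $ab^*=a^*b$ and $P_\theta=0$, which forces $m\ge m^*$ by Assumption S. Therefore
\begin{equation}\label{under}
\delta\ge c\ \text{ on }\Theta(m)\qquad\text{if }m\not\ge m^* .
\end{equation}
Assumption M is used only through the following lemma.

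\begin{lem}\label{Lgarch}
Let $m\ge m^*$. There are $\Delta_0>0$ and weights $\varpi_j\ge0$, with $\varpi_0=1$ and $\varpi_j\|\eps_{t-j}^2/\sigma_t^2\|_s\le C\rho^j$ for $j\geq1$, such that the norm $|\chi|_*=\sup_j|\chi_j|/\varpi_j$ (with $0/0=0$) has these properties.
\begin{enumerate}
\item If $\Delta\le\Delta_0$, then $|\chi|_*\le C\Delta$.
\item For $y\le\Delta_0$ and $0<x<1$, the set $\{\chi:\Delta\le y\}$ is covered by $Cx^{-C}$ balls of radius $xy$.
\end{enumerate}
\end{lem}

\pf In case (a) with $q'=0$, take $\varpi_j=\one_{j\le p'}$; the ratios $\eps_{t-j}^2/\sigma_t^2$, $1\le j\le p'$, are then bounded.

Otherwise take $\varpi_j=\rho_1^j$, where $\rho_1<1$ is such that $|\beta(z)\beta^*(z)|\ge c$ for $|z|\le1/\rho_1$ and $\Delta\le\Delta_0$. By Cauchy's estimates, $P/(\beta\beta^*)$ has norm at most $C|P|$ and is $C|P|$-Lipschitz in $\beta$. This gives 1 and 2. In case (b) the moment bound holds for any such $\rho_1$.

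In case (a) with $q'\ge1$ we choose $\rho_1$ by a classical argument, see \cite{FZ}. Let $1/\rho_*$ be the positive zero of $\beta^*$; no zero has smaller modulus. All $\psi_j^*$ are positive, and $\psi_j^*\ge\sum_i\beta_i^*\psi_{j-i}^*$ for $j>q'$. So $\psi_j^*\ge c\rho_*^j$ by induction. Since $\psi_j^*\eps_{t-j}^2/\sigma_t^2\le\min(1,C\psi_j^*\eps_{t-j}^2)$, we get
\[
\|\eps_{t-j}^2/\sigma_t^2\|_s\le C(\psi_j^*)^{1/s-1}\le C\rho_*^{-j(1-1/s)} .
\]
Take $\rho_*<\rho_1<\rho_*^{1-1/s}$. Here $P_\theta=0$ implies $\beta=\beta^*$. By compactness, $\beta$ is close to $\beta^*$ when $\Delta_0$ is small, so this $\rho_1$ is admissible. \fin

Write $(g\star y)_t=\sum_{j=1}^{t-1}g_jy_{t-j}$. From now on, $V_t\ge1$ denotes an $\F_{t-1}$-measurable variable with $\|V_t\|_s\le C\log n$. It is common to all members of the family under discussion, and it may change from line to line. Note that $\max_{t\le n}V_t\lesssim n^{1/s}$. Since $|g_j|\le|g|_*/\sqrt j$, Lemma \ref{Lmax}.1 gives, for any family of sequences $g$,
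\begin{equation}\label{env}
|(g\star\eps)_t|\le|g|_*V_t .
\end{equation}

Let $u_t=e_t(\theta)-\eps_t$ for $t\in\Z$. For $t\geq1$, the initialization error $\iota_t=e_t(\theta^*)-\eps_t$ is at most $\rho^t$ times an $\F_0$-measurable variable in $L^s$. In particular the terms of $Q_\nu(\theta^*)$ decay geometrically, so $Q_\nu(\theta^*)=O(1)$ a.s.

For $t\ge1$ we have $u_t=(g\star\eps)_t+\iota_t+(g\star\iota)_t$. This variable is $\F_{t-1}$-measurable, and
\begin{equation}\label{u}
|u_t-(g\star\eps)_t|\le(|g|_*t^{-1/2}+\rho^t)V_t .
\end{equation}
Put $\bar h_t=\psi_0+\sum_{j\ge1}\psi_j\eps_{t-j}^2$. The triangle inequality gives $|h_t^{1/2}-\bar h_t^{1/2}|\le(\sum_{j\geq1}\psi_ju_{t-j}^2)^{1/2}$. Hence, on $\Theta_n$,
\begin{equation}\label{h}
|u_t|+|h_t^{1/2}-\bar h_t^{1/2}|\le(|g|_*+\rho^t)V_t .
\end{equation}

\begin{lem}\label{Lloc}
Let $0<\eta<1/2$. Almost surely for large $n$, every $\theta\in\Theta_n$ with $\delta\ge n^{-1/2+\eta}$ satisfies $Q_\nu(\theta)\ge n^{1-\eta}\delta^2$.
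\end{lem}

\pf Put $x_t=u_t/\sigma_t$, $\phi_t=\sigma_t^2/h_t$, $w_t=\min(1,|x_t|+|\phi_t-1|)$ and $W=\sum_{t\le n/2}w_t^2$. We use that the three functions $\min(1,|y^i-1|)$, $i=1,2,-2$, are within constant factors of each other on $y>0$. Let $\gamma>0$ be small.

\medskip\noindent\emph{Step 1: the contrast is bounded below by $W$.} The $t$-th term of $Q_\nu$ is
\[
\phi_t(\xi_t+x_t)^2-\xi_t^2-\log\phi_t.
\]
By the Paley--Zygmund inequality, the event $E_t=\{(\xi_t+x_t)^2\ge(1+x_t^2)/2\}$ has probability at least some $p_0>0$ given $\F_{t-1}$. Choose $K_0\ge4$ such that $y/2\ge(2+\log y)/p_0$ for $y\ge K_0$. There are two predictable cases.
\begin{itemize}
\item If $\phi_t(1+x_t^2)\le K_0$, the term has conditional mean $\phi_tx_t^2+\phi_t-1-\log\phi_t\ge cw_t^2$. Its centered part $2\phi_tx_t\xi_t+(\phi_t-1)(\xi_t^2-1)$ is bounded by $C(1+\xi_t^2)w_t$.
\item Otherwise $w_t=1$, and the term is at least $p_0^{-1}(2+\log_+\phi_t)\one_{E_t}-\xi_t^2-\log_+\phi_t$. This lower bound has conditional mean at least $1$.
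\end{itemize}
Since $\phi_t\le C\sigma_t^2$, we obtain $Q_\nu\ge cW+\sum_{t\le\nu}Z_t$, where the $Z_t$ are martingale differences with
\[
|Z_t|\le C(1+\xi_t^2)(1+\log_+\sigma_t)\,w_t .
\]
Moreover $w_t\le(\delta+\rho^t)V_t$. This is trivial when $\delta\ge c$, which covers $m\not\ge m^*$ by (\ref{under}). Otherwise it follows from (\ref{h}) and Lemma \ref{Lgarch}. Apply Lemma \ref{Lmax}.1 with $r=2$ to $Z_t/\delta$. It gives, a.s. for large $n$,
\begin{equation}\label{QW}
Q_\nu(\theta)\ge cW-n^{1/2+\gamma}\delta .
\end{equation}

\noindent\emph{Step 2: the ARMA part.} We use a small-ball argument, in the spirit of \cite{M}, after shortening the memory by (\ref{Rd}). Suppose $|g|_*\ge1/n$. Let $d=\lfloor n^{1-\gamma}\rfloor$ and $\tilde g=R_dg$. By (\ref{Rd}) and Lemma \ref{Lrat},
\[
|\tilde g|_n\ge|g|_d\ge cn^{-C\gamma}|g|_* .
\]
For $n/4<t\le n/2$, put $Y_t=(\tilde g\star\eps)_t/|\tilde g|_n$. Then $\E Y_t^2=\E\eps_0^2$, and $\|Y_t\|_s\le C$ by Burkholder's inequality. So $\E\min(1,Y_t^2)\ge c$. Lemmas \ref{Lmax}.3 and \ref{Lforget}, with $M=Kd+\ell$, show that a.s. for large $n$ we have $\sum_t\min(1,Y_t^2)\ge cn$ for all these $\theta$. Thus $|Y_t|\ge c$ for at least $cn$ values of $t$.

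Now
\[
\sum_{l=0}^Kc_lu_{t-ld}=(\tilde g\star\eps)_t+(\tilde g\star\iota)_t+\sum_{l=0}^Kc_l\iota_{t-ld},
\]
and the last two terms are $O(\rho^{n/8}(1+|\tilde g|_n))=o(|\tilde g|_n)$. So each of these $t$ yields an index $t-ld$ with $|u_{t-ld}|\ge c|\tilde g|_n$, and each index arises at most $K+1$ times. By the ergodic theorem, only $o(n)$ indices $t\le n$ have $\sigma_t>\log n$. We conclude that
\begin{equation}\label{W1}
W\ge n^{1-C\gamma}\min(1,|g|_*)^2 .
\end{equation}

\noindent\emph{Step 3: the GARCH part.} For $\Delta>0$, write $\bar h_t/\sigma_t^2-1=\Delta\Upsilon_t$. The stationary ergodic sequence $\Upsilon_t$ depends continuously on $(\chi_0/\Delta,P_\theta/\Delta,\beta)$, which lies in a compact set whose first two components have total norm one. At no point of this set is $\Upsilon_t$ a.s. zero. Indeed, if $j\ge1$ were the first index with $\chi_j\ne0$, then $\xi_{t-j}^2$ would be $\F_{t-j-1}$-measurable, hence constant; and if there is no such $j$, then $\chi_0\ne0$.

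The uniform ergodic theorem therefore gives $\sum_{t\le n/2}\min(1,\Upsilon_t^2)\ge cn$, uniformly. With (\ref{h}), this yields
\begin{equation}\label{W2}
W\ge cn\min(1,\Delta)^2-n^\gamma(n|g|_*^2+1).
\end{equation}
Use (\ref{W1}) if $|g|_*\ge n^{-\gamma}\delta$, and (\ref{W2}) otherwise. In both cases $W\ge n^{1-C\gamma}\delta^2$. The lemma follows from (\ref{QW}) once $\gamma$ is small compared with $\eta$. \fin

\subsection{Quadratic approximation}

Now let $m\ge m^*$, $0<\eta<1/2-1/s$ and $\tau=n^{-1/2+\eta}$. Then $\tau\max_tV_t\to0$ a.s. Define
\[
\zeta_t=\binom{\xi_t}{1-\xi_t^2},\qquad \Sigma_I=\E\zeta_t\zeta_t^\top=\begin{pmatrix}1&-\mu_3\\-\mu_3&\mu_4-1\end{pmatrix},\qquad \Sigma_J=\begin{pmatrix}1&0\\0&2\end{pmatrix},
\]
\[
\pi_{t,0}=\binom{1/\sigma_t}{0},\qquad \pi_{t,i}=\binom{0}{\psi_i^*\eps_{t-i}/\sigma_t^2}\quad(i\ge1).
\]
Since $\psi_i^*\eps_{t-i}^2\le\sigma_t^2$, we have $|\pi_{t,i}|\le C\rho^i$.

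A \emph{direction} is a triple $v=(\chi,g,\mu)$ of two sequences and a real number, with norm $|v|_*=|\chi|_*+|g|_*+|\mu|$. The direction of $\theta$ is $v_\theta=(\chi,g,0)$. Put
\begin{equation}\label{z}
U_t(v)=\big((g\star\eps)_t+\mu\big)\one_{t\ge1},\qquad
z_t(v)=\frac{\chi_0+\sum_{j\geq1}\chi_j\eps_{t-j}^2}{2\sigma_t^2}\binom01+\sum_{i\ge0}\pi_{t,i}U_{t-i}(v).
\end{equation}
The vector $z_t(v)$ is predictable and linear in $v$. By (\ref{env}) and Lemma \ref{Lgarch}, on any family of directions,
\[
|U_t(v)|+|z_t(v)|\le|v|_*V_t.
\]
Let $F$ stand for $I$ or $J$, and set
\[
S_\nu(v)=\sum_{t\le\nu}\zeta_t^\top z_t(v),\qquad F_\nu(v,v')=\sum_{t\le\nu}z_t(v)^\top\Sigma_Fz_t(v'),\qquad \Phi_\nu(v)=2S_\nu(v)+J_\nu(v,v).
\]
Lemma \ref{Lmax}.1 gives the following stability property, uniformly over families:
\begin{equation}\label{stab}
\Phi_\nu(v+v')-\Phi_\nu(v)\lesssim n^{-\eta}\qquad\text{if }\ |z_t(v)|\le\tau V_t\ \text{ and }\ |z_t(v')|\le n^{-1/2-2\eta}V_t .
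\end{equation}

\begin{lem}\label{Lquad}
Almost surely, $Q_\nu(\theta)=\Phi_\nu(v_\theta)+O(1)$ uniformly over $\theta\in\Theta_n$ with $\delta\le\tau$.
\end{lem}

\pf For $t\le\ell$, both $|\widehat q_t(\theta)-\widehat q_t(\theta^*)|$ and the $t$-th term of $\Phi_\nu(v_\theta)$ are a.s. $O(\tau\ell^C)$. So these indices contribute $O(1)$.

Let $t>\ell$. Write $z_t=z_t(v_\theta)$ and $\tilde z_t=(x_t,y_t)^\top$, where $x_t=u_t/\sigma_t$ and $y_t=(h_t/\sigma_t^2-1)/2$. We have
\[
h_t-\sigma_t^2=\chi_0+\sum_{j\geq1}\big(\chi_j\eps_{t-j}^2+2\psi_j^*\eps_{t-j}u_{t-j}+2\chi_j\eps_{t-j}u_{t-j}+\psi_ju_{t-j}^2\big).
\]
By (\ref{env}) and (\ref{u}), and since $\rho^t\le\tau^2$,
\begin{equation}\label{dz}
|\tilde z_t-z_t|\le\tau^2V_t^2+\tau t^{-1/2}V_t\le2\tau^2(n/t)^{1/2}V_t^2 .
\end{equation}
In particular, a.s. for large $n$,
\begin{equation}\label{small}
|z_t|+|\tilde z_t|\le\tau V_t=o(1)\qquad\text{uniformly in }\ell<t\le n.
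\end{equation}
By Taylor's formula, the $t$-th term of $Q_\nu$ equals
\[
\frac{(\xi_t+x_t)^2}{1+2y_t}-\xi_t^2+\log(1+2y_t)=2\zeta_t^\top\tilde z_t+\tilde z_t^\top(\Sigma_J+\Xi_t)\tilde z_t+O\big((1+\xi_t^2)|\tilde z_t|^3\big),
\]
where $\Xi_t=\left(\begin{smallmatrix}0&-2\xi_t\\-2\xi_t&4(\xi_t^2-1)\end{smallmatrix}\right)$ is centered.

A geometric mean of (\ref{dz}) and (\ref{small}) gives $|\tilde z_t-z_t|\le(n/t)^{(s-2)/2}(\tau V_t)^{s-1}$. So the cubic remainders, together with the errors from replacing $\tilde z_t$ by $z_t$ in the quadratic terms, sum to at most
\[
C\sum_t(1+\xi_t^2)(n/t)^{(s-2)/2}(\tau V_t)^s\lesssim n\tau^s .
\]
By (\ref{dz}) and Lemma \ref{Lmax}.2 with $r=s/2$, the martingales $\sum\zeta_t^\top(\tilde z_t-z_t)$ and $\sum z_t^\top\Xi_tz_t$ are $\lesssim n^{2/s}\tau^2$. Both $n\tau^s$ and $n^{2/s}\tau^2$ are negative powers of $n$. \fin

The functions in (\ref{Lambda}) enter as follows. Let $f_{ij}=\E[\pi_{t,i}^\top\Sigma_F\pi_{t,j}]$, so that $|f_{ij}|\le C\rho^{i+j}$. Since $\sum_j\pi_{0,j}e^{\ii j\omega}=(1/\sigma_0,\,D(\omega)/\sigma_0^2)^\top$,
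\begin{equation}\label{symbol}
F(\omega)=\sum_{i,j\ge0}f_{ij}\,e^{\ii(i-j)\omega}.
\end{equation}
Let $2\ell\le M\le n$. Let $v,v'$ range over a family of directions of norm at most one, with $\chi=0$ and $g_j=0$ for $j<M$. All the $U_{t-i}$ are then $\F_{t-M}$-measurable. Apply Lemma \ref{Lforget} to the bounded variables $\pi_{t,i}^\top\Sigma_F\pi_{t,j}$ with $i,j\le\ell$, and bound the others by $C\rho^{i+j}$. This gives
\begin{equation}\label{decouple}
\E\max_{v,v'}\Big|\E[z_t(v)^\top\Sigma_Fz_t(v')|\F_{t-M}]-\sum_{i,j}f_{ij}U_{t-i}(v)U_{t-j}(v')\Big|=O(n^{-\infty}).
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

Part 2 follows from (\ref{under}), Lemma \ref{Lloc} and $Q_\nu(\theta^*)=O(1)$. For part 1, let $k=k(m)$. We must show that $\min_{\Theta(m)}Q_\nu/\log n\to-2\Lambda k$ a.s.

\paragraph{1. The gain is at most $\Lambda k\log n$.}
Let $\eta$ be small. By Lemmas \ref{Lloc} and \ref{Lquad}, it suffices to bound $\Phi_\nu(v_\theta)$ from below on
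\[
\Theta_n'=\{\theta\in\Theta_n:\delta\le n^{-1/2+\eta/2}\}.
\]

\noindent\emph{Counting the poles.} Fix $\rho_0<1$ larger than the moduli of the inverse roots of $a^*b^*$. Any limit of a sequence of points of $\Theta_n'$ satisfies $ab^*=a^*b$. By coprimality, $a=a^*R$ and $b=b^*R$ with $\deg R\le\min(p-p^*,q-q^*)\le2k+1$. Inverse roots depend continuously on the coefficients. So for large $n$ and $\theta\in\Theta'_n$, the denominator $ba^*$ has at most $2k+1$ inverse roots of modulus above $\rho_0$. At most $k$ of them lie in the open upper half-plane.

\medskip\noindent\emph{Splitting the direction.} Let $N=\lceil n^{8\eta}\rceil$ and $M=N+2\ell$. Split $g=g^-+g^0+g^+$ according to the lags $j\le N$, $N<j<M$ and $j\ge M$. The middle part satisfies
\[
|(g^0\star\eps)_t|\le\tau N^{-1/2}\sum_{N<j<M}|\eps_{t-j}|\le n^{-1/2-2\eta}V_t ,
\]
so it can be dropped by (\ref{stab}).

Next apply Lemma \ref{Lgarch}.2 to $\chi$. Apply Lemma \ref{Lrat}.2 to $g$ twice, with $d=N$ and with $d=n$. In each case use balls of radius $n^{-1/2-2\eta}$, centered in the set being covered. Lemma \ref{Lrat}.1, applied to differences, turns these into approximations of $g^-$ and $g^+$ in $|\cdot|_*$. By (\ref{stab}), at a cost $o(1)$ we may therefore suppose that $(\chi,g^-)$ lies in a non-random set of size $n^{C\eta}$, and $g^+$ in one of size $n^{k+C\eta}$.

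Let $\mu$ be the multiple of $n^{-1/2-2\eta}$ nearest to $\nu^{-1}\sum_{t\le\nu}(g^+\star\eps)_t$. By (\ref{env}), $|\mu|\le\tau$ a.s. for large $n$. Put
\[
v^-=(\chi,g^-,\mu),\qquad v^+=(0,g^+,-\mu),\qquad U_t=U_t(v^+).
\]
Although $\mu$ is random, $v^-$ and $v^+$ belong to non-random families $\mathcal V^-$ and $\mathcal V^+$ of directions of norm at most $C\tau$. These satisfy
\begin{equation}\label{card}
\#\mathcal V^-\le n^{C\eta},\qquad \#\mathcal V^+\le n^{k+C\eta}.
\end{equation}
All conditional expectations below are taken for fixed members of these families. The resulting bounds are uniform, so they apply to our random choice. For that choice, $|\sum_{t\le\nu}U_t|\le n^{1/2-2\eta}$ and $\max_t|U_t|=o(1)$, and
\begin{equation}\label{split}
\Phi_\nu(v_\theta)=\Phi_\nu(v^-)+\Phi_\nu(v^+)+2J_\nu(v^-,v^+)+o(1).
\end{equation}
By Lemma \ref{Lmax}.3 with $r=s/2$, in the forms $F_\nu$ on these families we may replace each term by its conditional expectation given $\F_{t-M}$. The total error is $\lesssim n\tau^2(M/n)^{1-2/s}$, which tends to zero for small $\eta$.

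\medskip\noindent\emph{The cross term vanishes.} The indices $t\le M$ contribute $\lesssim M\tau^2$, which tends to zero. For $t>M$, cut both sums in the definition (\ref{z}) of $z_t(v^-)$ at $\ell$. The error is $O(n^{-\infty})$ in $L^s$. What remains is a stationary sequence of polynomials in $1/\sigma_t,\eps_{t-1},\dots,\eps_{t-M+\ell}$. The $U_{t-i}$ are $\F_{t-M}$-measurable, so Lemma \ref{Lforget} with $r'=2$ gives
\[
\E[z_t(v^-)^\top\Sigma_Jz_t(v^+)|\F_{t-M}]=\sum_{i\le\ell}d_i(v^-)U_{t-i},
\]
up to an error whose maximum is $O(n^{-\infty})$ in $L^1$. Here the numbers $d_i(v^-)$ do not depend on $t$, and $|d_i|\le C\rho^i\tau\log n$. Since $|\sum_{t\le\nu}U_{t-i}|\le n^{1/2-2\eta}+i$, we get
\begin{equation}\label{cross}
J_\nu(v^-,v^+)=O(n^{-\eta}\log n)+o(1)=o(1).
\end{equation}

\noindent\emph{The sandwich ratio of the long lags is at most $\Lambda$.} By (\ref{decouple}),
\[
F_\nu(v^+,v^+)=\sum_{t\le\nu}\sum_{i,j}f_{ij}U_{t-i}U_{t-j}+o(1).
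\]
Set $U_t=0$ for $t>\nu$ and extend the sum to all $t\in\Z$. This changes it by $O(\max_tU_t^2)=o(1)$. By (\ref{symbol}) and Parseval's identity,
\[
F_\nu(v^+,v^+)=\frac1{2\pi}\int_{-\pi}^\pi F(\omega)\Big|\sum_{t\le\nu}U_te^{\ii t\omega}\Big|^2d\omega+o(1).
\]
Hence
\begin{equation}\label{ratio}
I_\nu(v^+,v^+)\le\Lambda J_\nu(v^+,v^+)+o(1).
\end{equation}
For $v^-$ we only use $I_\nu(v^-,v^-)\le\mu_4J_\nu(v^-,v^-)$, which follows from $\Sigma_I\le\mu_4\Sigma_J$.

\medskip\noindent\emph{The exponential bound.} We use the inequality $e^{x-x^2/6}\le1+x+x^2/3$, valid for all real $x$, from Delyon \cite{D}. Let $[S]_T=\sum_{t\le T}(\zeta_t^\top z_t(v))^2$. For $\lambda>0$, the inequality shows that
\[
\exp\Big(-\frac{S_T(v)}\lambda-\frac{[S]_T}{6\lambda^2}-\frac{I_T(v,v)}{3\lambda^2}\Big),\qquad T\geq0,
\]
is a supermartingale. By Lemma \ref{Lmax}.2, $[S]_\nu-I_\nu(v,v)\lesssim n^{2/s}\tau^2$ on $\mathcal V^\pm$. The maximal inequality for positive supermartingales, a union bound and the Borel--Cantelli lemma give, a.s. for large $n$ and all $v\in\mathcal V^\pm$,
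\[
-2S_\nu(v)\le\lambda^{-1}I_\nu(v,v)+2\lambda\log(n^\eta\,\#\mathcal V^\pm)+o(1).
\]
Take $\lambda=\mu_4$ on $\mathcal V^-$, and $\lambda=\Lambda$ on $\mathcal V^+$ (positivity of $\Lambda$ is proved independently in Proposition \ref{P1}). With (\ref{card})--(\ref{ratio}), we obtain
\[
\Phi_\nu(v_\theta)\ge-(2\Lambda k+C\eta)\log n\qquad\text{on }\Theta_n'.
\]
Letting $\eta\to0$ along a sequence gives $\liminf\min Q_\nu/\log n\ge-2\Lambda k$ a.s.

\paragraph{2. The gain $\Lambda k\log n$ is attained.}
If $k=0$, take $\theta=\theta^*$. Suppose $k\ge1$. Fix a small $\gamma>0$, and now let $N=n^{1-\gamma}$.

Choose a compact interval of positive length in $(0,\pi)$ on which $I/J\ge(1-\gamma)\Lambda$. In it, choose an $n^{-1+2\gamma}$-separated set $\Omega$, made of $k$ disjoint parts $\Omega_1,\dots,\Omega_k$ with at least $cn^{1-2\gamma}$ points each. For $\omega\in\Omega$, put
\[
g_j^\omega=\frac{2}{\sqrt{nN\,\E\eps_0^2}}\Big(1-\frac1N\Big)^j\cos(j\omega),\qquad j\ge1 .
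\]
Then $|g^\omega|_*\le Cn^{-1/2}$. Let $\check g^\omega$ be the restriction of $g^\omega$ to $2\ell\le j\le N\ell$, and let $v^\omega=(0,\check g^\omega,0)$. The discarded lags satisfy
\begin{equation}\label{discard}
|((g^\omega-\check g^\omega)\star\eps)_t|\le\ell(nN)^{-1/2}V_t .
\end{equation}

\noindent\emph{Covariances.} Summing geometric series gives, for $|h|\le\ell$ and $\omega,\omega'\in\Omega$,
\[
n\,\E\eps_0^2\sum_j\check g_j^\omega\,\check g_{j+h}^{\omega'}=\cos(h\omega)\one_{\omega=\omega'}+O(n^{-\gamma}).
\]
Let $M=\lceil N\ell\rceil+2\ell$ and $t>M$. Use (\ref{decouple}) with $2\ell$ in place of $M$, discard the terms with $i>\ell$ or $j>\ell$, and then condition on $\F_{t-M}$. Products of distinct $\eps$'s have conditional mean zero, and squares are handled by Lemma \ref{Lforget}. With (\ref{symbol}), we get
\begin{equation}\label{cov}
\E\max_{\omega,\omega'}\Big|n\,\E[z_t(v^\omega)^\top\Sigma_Fz_t(v^{\omega'})|\F_{t-M}]-F(\omega)\one_{\omega=\omega'}\Big|\le Cn^{-\gamma}.
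\end{equation}
By Lemma \ref{Lmax}.3, it follows that
\begin{equation}\label{Jlim}
\max_{\omega,\omega'}\Big|J_\nu(v^\omega,v^{\omega'})-\frac\nu nJ(\omega)\one_{\omega=\omega'}\Big|\lesssim n^{-\gamma(1-2/s)} .
\end{equation}

\noindent\emph{The largest score.} Put $G_\nu(\omega)=-S_\nu(v^\omega)/\sqrt{I(\omega)\nu/n}$ and $T=\sqrt{2(1-3\gamma)\log n}$. We claim that a.s. for large $n$,
\begin{equation}\label{peak}
\max_{\omega\in\Omega_l}G_\nu(\omega)\ge T-1\qquad\text{for all }\nu\in(n/2,n]\text{ and }l\le k .
\end{equation}
We use Lindeberg's method with a smooth maximum, a device taken from \cite{CCK}. Let $\varphi$ be smooth with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $x\in\mathbb R^{\Omega_l}$, put
\[
f(x)=\varphi\Big(\frac1{\log n}\log\sum_{\omega}e^{x_\omega\log n}-T\Big).
\]
Then $\one\{\max x\le T\}\le f(x)\le\one\{\max x\le T+2\}$. Direct differentiation shows that the absolute values of all partial derivatives of orders two and three sum to at most $C\log^2n$. So the second order Taylor remainder for an increment $y$ is at most $C\log^2n\,|y|_\infty^s$.

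Let $H$ be a power of two of order $n^{\gamma/2}$, and cut $[1,n]$ into $H$ equal blocks. If $\nu=H_0n/H$ for an integer $H_0$, then $G_\nu$ is a sum of $H_0$ martingale differences $D_i$, one for each block. They have two properties.
\begin{itemize}
\item By Lemma \ref{Lmax}.1, $\E|D_i|_\infty^s\le H^{-s/2}\log^Cn$.
\item The covariance of $D_i$ given the past at the start of its block differs from $H_0^{-1}\mathrm{Id}$ by a matrix whose largest absolute entry has mean at most $n^{-\gamma}\log^Cn$. Indeed, the first $M$ times of the block contribute at most $C(M/n)\log^2n$, and (\ref{cov}) applies to the others.
\end{itemize}
Replace the $D_i$ one at a time, starting from the last, by independent $\mathcal N(0,H_0^{-1}\mathrm{Id})$ vectors. At each step expand $f$ to second order around the sum of the other terms. The first order terms have mean zero. So for a standard Gaussian vector $Z$,
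\[
|\E f(G_\nu)-\E f(Z)|\le(Hn^{-\gamma}+H^{1-s/2})\log^Cn .
\]
Also $\E f(Z)\le\PP(\max Z\le T+2)\le\exp(-n^{\gamma/2})$ for large $n$. Hence $\PP(\max_{\Omega_l}G_\nu\le T)\le n^{-c_1}$ for some $c_1\in(0,\gamma)$.

Let $H_1\le H$ be a power of two of order $n^{c_1/2}$. By the Borel--Cantelli lemma, a.s. for large $n$ we have $\max_{\Omega_l}G_\nu>T$ at all multiples $\nu$ of $n/H_1$ in $(n/2,n]$. By Lemma \ref{Lmax}.1 with $r=s$, the largest oscillation of the $S_\nu(v^\omega)$ between consecutive multiples is $\lesssim H_1^{1/s-1/2}$. The normalization changes by a factor $1+O(1/H_1)$. This proves (\ref{peak}).

\medskip\noindent\emph{The overfitted parameter.} For $(\omega_1,\dots,\omega_k)\in\Omega_1\times\dots\times\Omega_k$, put
\[
\vartheta_l=\frac{(T-1)\sqrt{I(\omega_l)\,n/\nu}}{J(\omega_l)},\qquad g=\sum_{l=1}^k\vartheta_l\,g^{\omega_l}.
\]
Then $g=P/R$, where $P(0)=0$, $\deg P\le2k$, and $R$ has the $2k$ inverse roots $(1-1/N)e^{\pm\ii\omega_l}$. Since $\sum_j|g_j|\le C\sqrt{N\log n/n}\to0$, the polynomial $R+P=R(1+g)$ has no zero in $|z|\le1$.

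Let $\theta$ have $a=a^*(R+P)$, $b=b^*R$ and the true GARCH coefficients. It belongs to $\Theta(m)$, its direction is $(0,g,0)$, and $\delta\le\tau$. These parameters form a family as $\nu$ and the $\omega_l$ vary, and we include them in $\Theta_n$.

Choose the $\omega_l$ that realize (\ref{peak}). By Lemma \ref{Lquad}, (\ref{stab}) and (\ref{discard}), with $\eta$ small, and then by (\ref{Jlim}),
\[
Q_\nu(\theta)=\Phi_\nu\Big(\sum_l\vartheta_lv^{\omega_l}\Big)+O(1)\le-(T-1)^2\sum_{l=1}^k\frac{I(\omega_l)}{J(\omega_l)}+O(1).
\]
Therefore $\limsup\min Q_\nu/\log n\le-2(1-3\gamma)(1-\gamma)\Lambda k$ a.s. Letting $\gamma\to0$ along a sequence completes the proof. \fin

\subsection{Proofs of the remaining results}

\paragraph{Proof of Theorem \ref{T2}.}
By Theorem \ref{T1}.2 and the growth condition on $\kappa_n$, a.s. $\widehat m\ge m^*$ for large $n$. If $m\ge m^*$ satisfies M$(m)$, then M$(m^*)$ holds too, and Theorem \ref{T1}.1 gives
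\[
\widehat C(m)-\widehat C(m^*)=(|m|-|m^*|)\,\kappa_n-\big(2\Lambda k(m)+o(1)\big)\log n\qquad a.s.
\]
Moreover $|m|-|m^*|\ge4k(m)$, with equality only for $m=m^*+2k(m)(1,1,0,0)$. Assumption M$(\overline m)$ implies M$(m)$ for $m^*\le m\le\overline m$, so parts 1 and 3 follow.

For part 2, take $m=m^*+(2,2,0,0)$. It satisfies M$(m)$ whenever M$(m^*)$ holds. The display shows that a.s. $\widehat C(m)<\widehat C(m^*)$ for large $n$. \fin

\paragraph{Proof of Proposition \ref{P1}.}
1. The average of $A_1$ over $\omega$ is zero. So the average of $I$ is at least $A_0>0$, and $\Lambda>0$.

Next, $\mu_3^2=\mathrm{Cov}(\xi_0,\xi_0^2)^2\le\mu_4-1$ and $A_1^2\le A_0A_2$. When $A_2>0$ the latter inequality is strict. Indeed, equality would make $\operatorname{Re}D$ a nonzero multiple of $\sigma_0$, whereas $\E D=0$. Since $\mu_4>1$, we get in all cases
\[
2|\mu_3A_1|<\tfrac12(\mu_4-1)A_0+2A_2 .
\]
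Thus $I<\frac12(1+\mu_4)J$ at every frequency, and the maximum in (\ref{Lambda}) is attained.

2. When $\mu_3=0$,
\begin{equation}\label{sym}
\frac IJ=1+(\mu_4-3)\frac{A_2}{A_0+2A_2}.
\end{equation}
Let $Y=\psi_0^*/\sigma_0^2$. By Jensen's inequality, $\E Y\ge\psi_0^*/\E\sigma_0^2=1-\Psi$. By the Cauchy--Schwarz inequality, $|D|^2\le\Psi(\sigma_0^2-\psi_0^*)$. So
\[
\psi_0^*A_2\le\Psi\,\E[Y(1-Y)]\le\Psi\,\E Y\,(1-\E Y)\le\Psi^2\psi_0^*A_0,
\]
and the claim follows from (\ref{sym}).

3. Pick $j\geq1$ with $\psi_j^*>0$. By Parseval's identity, $\max_\omega A_2\ge\psi_j^{*2}\,\E[\eps_{-j}^2/\sigma_0^4]$. The value $\E\sigma_0^2=\psi_0^*/(1-\Psi)$ does not depend on the noise. With probability at least $c_0/2$, we have both $\eps_{-j}^2\ge c_0^2\psi_0^*$ and $\sigma_0^2\le2\E\sigma_0^2/c_0$. Hence $\max_\omega A_2\ge c$. Since $A_0+2A_2\le3/\psi_0^*$, (\ref{sym}) gives the claim.

4. The constant $\Lambda$ is scale invariant, so take $\alpha_0^*=1$. As $\Psi\to0$, $\sigma_0^2\to1$ in $L^1$, and so $A_0\to1$. The noise converges in law to the standardized Student law with $4$ degrees of freedom, which has variance one. By Fatou's lemma and the bound $\E\eps_0^2=1/(1-\Psi)$,
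\[
A_2/\Psi^2=\E[\eps_{-1}^2/\sigma_0^4]\to1 .
\]
Then (\ref{sym}) gives $\Lambda\to1+T$. \fin

\paragraph{Proof of Corollary \ref{C1}.}
1. The standardized Student law with $d>4$ degrees of freedom satisfies Assumption N and has $\mu_4=3+6/(d-4)$. By Proposition \ref{P1}.3, $\Lambda\to\infty$ as $d\downarrow4$, and Theorem \ref{T2}.2 applies. For a bounded example, take $\xi_0$ symmetric with $|\xi_0|=T$ with probability $T^{-3}$. Otherwise let $|\xi_0|$ be the constant that makes the variance one. For large $T$ we have $|\xi_0|\ge1/2$ and $\mu_4\ge T$.

2. By continuity, $\|\xi_0\|_r^2\Psi<1$ for some $r>4$, so condition (b) holds. Proposition \ref{P1}.2 gives $\Lambda<2$, and Theorem \ref{T2}.1 applies.

3. Combine Proposition \ref{P1}.4 with Theorem \ref{T2}.2. \fin

\paragraph{Proof of Corollary \ref{C2}.}
We return to the dyadic notation, with $m=\overline m$. The point of $\Theta_n$ nearest to $\widehat\theta(\overline m)$ has $Q_\nu\le Q_\nu(\theta^*)+o(1)=O(1)$. By Lemma \ref{Lloc}, it has $\delta\le\tau$. By (\ref{small}), the standardized residuals at $\widehat\theta(\overline m)$ satisfy
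\[
\frac{e_t}{\sqrt{h_t}}=\frac{\xi_t+x_t}{\sqrt{1+2y_t}}+o(1)=\xi_t+o(1)(1+|\xi_t|)
\]
uniformly in $\ell<t\le\nu$. The first $\ell$ of them are $O(\ell^C)$. Hence $\widehat\mu_4\to\mu_4$ a.s. By Proposition \ref{P1}.1, $(1+\mu_4)/4>\Lambda/2$. Both statements now follow from Theorem \ref{T2}.1. \fin

\end{document}
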